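# The Price of Tuning for Sleeping Experts with Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

When experts come with hints about their losses, the regret against each expert can be kept near the square root of that expert's own squared prediction error $E$. Such per-expert tuning is known to break down once experts may sleep. We ask which sleep schedules cause the breakdown, and how much each schedule costs. Let $D$ be the length of the longest sequence of awake sets that contain the given expert and each wake someone new. We show that the best possible regret is $\sqrt{DE\ln E}$ for large $E$, up to a factor $O(\sqrt{\log M})$ for $M$ experts. The algorithm is efficient and does not know the schedule. We also prove the upper bound $(1+o(1))\sqrt{rE\ln E}$, where $r$ is the minimum rank, over any field, of a matrix whose support is the schedule. This gives the exact leading constant for several natural schedules. Its proof uses the dimension of a space of polynomials as a potential function.

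## 1 Introduction

In the experts problem with hints [12], the learner sees a prediction of each expert's loss before it plays. Let $E_i$ be the total squared error of the predictions for expert $i$. With $M$ experts and learning rate $\eta$, the regret against $i$ can be bounded by $(\ln M)/\eta+\eta E_i$ [15]. The bound is attractive because it ignores the quality of the hints for all other experts. However, each expert calls for a different $\eta$. Chen, Luo and Wei [4] overcame this difficulty, and obtained regret $O(\log(MT)+\sqrt{E_i\log(MT)})$ over $T$ rounds for all $i$ at once.

In the *sleeping experts* problem [7, 3], only some experts are awake in each round, and each is compared with the learner on its own waking rounds. Bhaskara and Munagala [2] brought hints into this setting and proved the bound $(\ln M)/\eta+\eta E_i$ for a given $\eta$. They also remarked that $\eta$ cannot be tuned separately for each expert, by a lower bound of [4] for interval regret.

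That lower bound uses a very particular schedule, in which new experts keep arriving. The positive result uses the schedule in which nobody sleeps. Most schedules lie in between. For instance, a few experts may be unavailable in each round, or each expert may specialize in a set of contexts. This leads to our question:

> How does the cost of tuning to each expert's own prediction error depend on which experts can be awake together?

### 1.1 Our Results

A *schedule* is a family of allowed awake sets. Informally, its *price* for expert $i$ is the smallest $\nu_i$ for which regret about $\sqrt{\nu_iE_i\ln E_i}$ is possible, while the regret against every other expert is still bounded in terms of that expert's own error. We prove that for every schedule,

$$D_i\;\le\;\nu_i\;\le\;\min\{\,r_i,\;O(D_i\log M)\,\}.$$

Here $D_i$ is the length of the longest sequence of awake sets that contain $i$ and each wake a new expert. The parameter $r_i$ is the minimum rank of a matrix that is nonzero exactly where these sets have awake experts.

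First, Theorem 1 gives the bound $O(D_i\log M)$ through a polynomial-time algorithm that needs no knowledge of the schedule. Together with the lower bound (Theorem 10), it determines the price of every schedule up to a factor $O(\log M)$. The obvious alternative, a separate copy of [4] for each awake set, pays for the number of awake sets. That number can be exponential in $D_i$.

Second, Theorem 6 gives the bound $r_i$ with no constant lost. It settles the price whenever $D_i=r_i$, as in the following cases (Corollary 7).

| Schedule | Price $\nu_i$ |
|---|---|
| At most $k\le M-2$ experts are asleep in a round | $k+1$ |
| No restriction | $M-1$ |
| The awake sets are the edges of a graph | the degree of $i$ |
| Experts are parities on $d\ge2$ bits, awake when the parity of the context is odd | $d$ |

The freedom to choose the field matters. In the last example, we tune real learning rates optimally by counting polynomials over $\mathbb F_2$.

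**Other Related Work.** Second-order bounds with per-expert learning rates appear in [8], with hints in [17], and for sleeping experts in the recent works [9, 18]. They are stated in terms of instantaneous regrets, so they also depend on the errors of the other awake experts.

We build on algorithms that lose almost nothing to one fixed baseline [5, 10, 14]. Raising the stakes after a profit is an idea from [5], and stacking learners at different scales is from [10]. Our difficulty is that the baseline must be matched on $M$ overlapping sets of rounds at once. The parameter $D_i$ is a combinatorial form of the eluder dimension [13, 11]. Potentials that are convex only in selected directions are familiar from Burkholder's method [6].

## 2 Preliminaries

### 2.1 Sleeping experts with hints

There are $M\ge2$ experts. In round $t$ the learner sees an awake set $A_t\subseteq[M]$ and hints $m_{t,j}\in[0,1]$ for $j\in A_t$. It chooses a distribution $p_t$ on $A_t$ and then sees the losses $\ell_{t,j}\in[0,1]$. Rounds with one awake expert cause no regret, so we assume $|A_t|\ge2$. Let $\varepsilon_t=\ell_t-m_t$ and $\mathsf{act}(i)=\{t:i\in A_t\}$, and define

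$$R_i=\sum_{t\in\mathsf{act}(i)}\big(\langle p_t,\ell_t\rangle-\ell_{t,i}\big),\qquad E_i=\sum_{t\in\mathsf{act}(i)}\varepsilon_{t,i}^2 .$$

Replacing $p_t$ by its mean preserves the expected regret on every fixed sequence. We may therefore take $p_t$ to be a deterministic function of the data seen so far.

### 2.2 Schedules

A *schedule* $\mathcal H$ is a family of sets of size at least two whose union is $[M]$. We write $\mathcal H_i$ for the sets in $\mathcal H$ that contain $i$.

**The price of tuning.** A *guarantee* is a tuple of nondecreasing functions $f_1,\dots,f_M:[0,\infty)\to[0,\infty)$. It is *achievable on* $\mathcal H$ if, for every $T$, some algorithm ensures $R_j\le f_j(E_j)$ for all $j$ on all sequences of at most $T$ rounds with awake sets in $\mathcal H$. The algorithm may know $T$, but the guarantee does not depend on it. The price for expert $i$ is

$$\nu_i=\inf_{f\text{ achievable}}\ \limsup_{E\to\infty}\frac{f_i(E)^2}{E\ln E}.$$

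**Chains.** A sequence of sets is a *chain* if each set contains an expert that belongs to none of the earlier sets. Let $D_i$ be the maximum length of a chain in $\mathcal H_i$.

**Minimum rank.** Consider matrices with rows indexed by $A\in\mathcal H_i$ and columns by $j\in[M]$, whose $(A,j)$ entry is nonzero exactly when $j\in A$. Let $r_i$ be the smallest rank of such a matrix over any field. A chain gives a triangular submatrix with nonzero diagonal, so $D_i\le r_i$.

## 3 Tuning for an Unknown Schedule

**Theorem 1.** *There is an algorithm that knows only $M$ and $T$, uses $\mathrm{poly}(M,\log T)$ operations per round, and ensures for every expert $i$ that*

$$R_i\le O\Big(\log M+\sqrt{D_i\,E_i\,\log M\,\log(M+E_i)}\Big).$$

*Here $D_i$ may be computed from the awake sets that actually occur. In particular, $\nu_i=O(D_i\log M)$ for every schedule.*

**Tightness of the bound.** By Theorem 10, for every schedule and all large $E_i$, the bound is optimal up to a factor $O(\sqrt{\log M})$. This holds even against algorithms designed for that schedule.

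**Outline.** We pass the learner's distribution through a stack of layers, one for each pair of a learning rate and an expert. A layer moves probability toward its own expert. It must compete with that expert while doing almost no harm on the waking rounds of any expert. Section 3.1 reduces this task to a betting game, and Section 3.2 solves the game.

### 3.1 Reduction to a betting game

The *betting game with target $i$* proceeds as follows. In each round, a set $A\ni i$ is announced and the bettor chooses a stake $q\in[0,1]$. A return $x\in[1/2,2]$ is then revealed, and the bettor gains $g=\ln(1-q+qx)$. An *$(\alpha,F)$-strategy* ensures that, at all times,

$$\sum_{t:\,j\in A_t}g_t\ge-\alpha\quad\text{for every }j\in[M],\qquad\text{and}\qquad\sum_t(\ln x_t-g_t)\le F.\tag{1}$$

To handle hints we use the hybrid update of [2]. Fix a round and drop the index $t$. For a distribution $p$ on the awake experts and $0<\eta\le1/2$, set

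$$X^\eta(p)=e^{-\eta\langle p,m\rangle}\big(1-\eta\langle p,\varepsilon\rangle\big),\qquad\Lambda^\eta(p)=-\frac1\eta\ln X^\eta(p).$$

**Lemma 2.** *(Proved in Appendix A.) The following hold.*

1. *$X^\eta(p)\in[1/2,1]$.*
2. *If $0<\eta'\le\eta$, then $\langle p,\ell\rangle\le\Lambda^{\eta'}(p)\le\Lambda^\eta(p)\le\langle p,\ell\rangle+\frac{\eta}{2(1-\eta)}\langle p,\varepsilon\rangle^2$.*
3. *Given distributions $p^k$ and weights $\omega_k\ge0$ with sum one, we can compute, before seeing the losses, a distribution $p$ with $X^\eta(p)\ge\sum_k\omega_kX^\eta(p^k)$. We call $p$ their $\eta$-mixture.*

For $s\ge1$, define $\eta_s=\frac12e^{-\sqrt s}$ and $\alpha_s=\eta_s/(Ms^2)$.

**Lemma 3.** *Suppose that for every $i$ and $s$ we have an $(\alpha_s,F_{i,s})$-strategy with target $i$, where $F_{i,s}\ge1$. Then there is an algorithm that runs $O(M\log^2(2T))$ of these strategies and ensures, for every $i$,*

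$$R_i\le2+\min\Big\{2\ln M+\frac{E_i}2,\ \ \inf_{s\ge1}\Big(\frac{F_{i,s}}{\eta_s}+\frac{\eta_sE_i}{2(1-\eta_s)}\Big)\Big\}.\tag{2}$$

*Proof.* Let $S$ be the first index with $1/\eta_S\ge T$. Since $R_i\le T$, the bounds with $s>S$ hold trivially.

The stack consists of a base layer with rate $1/2$, followed by layers $(s,i)$ with rate $\eta_s$ for $s\le S$ and $i\in[M]$, in order of increasing $s$. The learner plays the output of the last layer. If a layer has rate $\eta$ and outputs $p_t$, define its *score for $j$* as $\sum_{t\in\mathsf{act}(j)}\big(\Lambda_t^\eta(p_t)-\ell_{t,j}\big)$.

The base layer is the algorithm of [2]. It starts with weights $w_j=1$ and outputs the $\frac12$-mixture of the awake point masses $e_j$, with $\omega_j$ proportional to $w_j$. It then multiplies each awake weight by $X^{1/2}(e_j)/\sum_k\omega_kX^{1/2}(e_k)$. The total weight stays equal to $M$. By Lemma 2(3),

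$$\prod_{t\in\mathsf{act}(j)}\frac{X_t^{1/2}(e_j)}{X_t^{1/2}(p_t)}\le w_j\le M.$$

By Lemma 2(2), the score of the base layer for $j$ is at most $2\ln M+E_j/2$.

Layer $(s,i)$ receives the output $p^-$ of the preceding layer. If $i$ is asleep, it passes $p^-$ on. Otherwise it announces $A_t$ to its betting strategy and obtains a stake $q$. It outputs the $\eta_s$-mixture $p$ of $p^-$ and $e_i$, with weights $1-q$ and $q$. After seeing the losses, it reports the return $x=X^{\eta_s}(e_i)/X^{\eta_s}(p^-)\in[1/2,2]$. Lemma 2(3) gives

$$\Lambda^{\eta_s}(p)\;\le\;\Lambda^{\eta_s}(p^-)-\frac g{\eta_s}\;=\;\Lambda^{\eta_s}(e_i)+\frac{\ln x-g}{\eta_s}.$$

We now apply (1) and Lemma 2(2). The last expression shows that this layer's score for $i$ is at most the term with index $s$ in (2). Since rates do not increase along the stack, the middle expression shows that its score for any $j$ exceeds that of the preceding layer by at most $\alpha_s/\eta_s=1/(Ms^2)$. These increases sum to less than $2$ over the whole stack. Finally, $R_i$ is at most the last layer's score for $i$. □

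### 3.2 A betting strategy

Algorithm 1 runs several *levels*, with stakes on level $k$ scaled by $\rho_k$. The scale doubles from one level to the next. A level is used only when every awake expert has earned enough on the lower levels to cover what it might lose there.

Actual gains can be negative, which makes progress hard to count. We therefore track nonnegative *credits*, which certify gains and are never taken back.

---

**Algorithm 1** Betting with credits (parameter $0<\alpha\le1/2$)

Set $\lambda=\ln(M+1)$, $K=\lceil\log_2(\lambda/\alpha)\rceil$ and $\rho_k=2^{k-K}$. For $0\le k\le K$ and $j\in[M]$, initialize weights $w^k=v_j^k=1$ and credits $C_j^k=0$. Write $v^k(A)=\sum_{j\in A}v_j^k$. When the set $A$ is announced:

1. For $k=0,\dots,K-1$:
   - Let $c=\min\big\{\tfrac14\ln\big(3w^k/v^k(A)\big),\ 2\lambda-\min_{j\in A}C_j^k\big\}$.
   - If $c>0$, *pay* $c$ on level $k$: multiply $w^k$ by $e^{-3c}$, and for each $j\in A$ multiply $v_j^k$ by $e^c$ and add $c$ to $C_j^k$.
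   - If $\min_{j\in A}C_j^k<2\lambda$, assign the round to level $k$ and leave the loop.

   If no level was assigned, assign level $k=K$.
2. Set $\beta=w^k/(2v^k(A))$ if $k<K$, and $\beta=w^k/(w^k+v^k(A))$ if $k=K$. Stake $q=\rho_k\beta$.
3. Observe $x$ and set $\bar x=1+\beta(x-1)$. Divide $v_j^k$ by $\bar x$ for each $j\in A$. Multiply $w^k$ by $\sqrt x$ if $k<K$, and by $x/\bar x$ if $k=K$.

---

Chains enter through the next lemma, a weighted form of the bucketing argument of Russo and Van Roy [13].

**Lemma 4.** *Let $B_1,\dots,B_n$ be sets among which every chain has length at most $D$, and let $c_1,\dots,c_n>0$. Suppose each $B_l$ contains an expert $j_l$ with $\sum_{l'\le l:\,j_l\in B_{l'}}c_{l'}\le\theta$. Then $\sum_lc_l\le D\theta$.*

*Proof.* For $l=1,\dots,n$ in turn, choose a set $I_l\subseteq[0,\theta]$ of measure $c_l$ that avoids every $I_{l'}$ with $l'<l$ and $j_l\in B_{l'}$. This is possible because those sets have total measure at most $\theta-c_l$. For any point of $[0,\theta]$, the sets $B_l$ whose $I_l$ contains that point form a chain, with new experts $j_l$. So each point lies in at most $D$ of the $I_l$. Integrating over $[0,\theta]$ proves the claim. □

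**Lemma 5.** *Algorithm 1 is an $(\alpha,16D\lambda K)$-strategy, where $D$ is the maximum length of a chain among the announced sets.*

*Proof.* We first show that $w^k+\sum_jv_j^k$ never increases.

A payment does not increase it, because $w^ke^{-3c}+v^k(A)e^c$ is nonincreasing in $c$ up to $\frac14\ln(3w^k/v^k(A))$. On level $K$, step 3 preserves it.

Now suppose the round is assigned to a level $k<K$. Some awake credit is still below $2\lambda$, so $c$ was the first term in the minimum. Hence $3w^k\le v^k(A)$ in step 2, and $2\beta\le1/3\le1/(1+\sqrt x)$. Step 3 changes the total weight by

$$w^k(\sqrt x-1)-\frac{v^k(A)\beta(x-1)}{\bar x}=\frac{w^k(x-1)^2}{2\bar x(1+\sqrt x)}\Big(2\beta-\frac1{1+\sqrt x}\Big)\le0 .$$

Thus every weight is always at most $M+1=e^\lambda$.

Next we prove the first part of (1). Concavity of the logarithm gives $g\ge\rho_k\ln\bar x$ in a round of level $k$. Also, $\ln v_j^k$ equals $C_j^k$ minus the sum of $\ln\bar x$ over the rounds of level $k$ in which $j$ is awake. Therefore

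$$\sum_{t\text{ of level }k:\ j\in A_t}g_t\;\ge\;\rho_k\,(C_j^k-\lambda).\tag{3}$$

Let $k$ be the highest level of a round in which $j$ has been awake. By step 1, $C_j^{k'}\ge2\lambda$ for all $k'<k$. So the total gain on $j$'s rounds is at least

$$\lambda(\rho_0+\dots+\rho_{k-1})-\lambda\rho_k=-\lambda\rho_0\ge-\alpha .$$

For the second part of (1), fix $k<K$. Immediately after any payment on level $k$, some awake expert has credit at most $2\lambda$. By Lemma 4, the payments on this level total at most $2\lambda D$. Since $\ln w^k\le\lambda$, the rounds of level $k$ satisfy $\frac12\sum\ln x_t\le\lambda+6\lambda D$.

The target is awake in every round of the game, so (3) shows that these rounds also satisfy $\sum g_t\ge-\lambda$. They thus contribute at most $(12D+3)\lambda$ to $\sum_t(\ln x_t-g_t)$. The rounds of level $K$ contribute exactly $\ln w^K\le\lambda$. The total is at most $16D\lambda K$. □

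*Proof of Theorem 1.* Use Algorithm 1 in Lemma 3. Each copy takes $O(MK)$ operations per round, which gives the running time. By Lemma 5, $F_{i,s}=O(D_i\lambda\log(M/\eta_s))$ for every expert $i$ that is ever awake.

Let $Q=D_i\lambda\ln(M+E_i)$. If $E_i\le100Q$, then $E_i/2\le5\sqrt{QE_i}$, and the first bound in (2) suffices. Otherwise, choose $s$ with $e^{-1}\sqrt{Q/E_i}\le\eta_s\le\sqrt{Q/E_i}$. Then $F_{i,s}=O(Q)$, and (2) gives $R_i=O(\sqrt{QE_i})$. □

## 4 Sharp Constants via Polynomials

We now let the algorithm know the schedule, and we make no claim about running time.

**Theorem 6.** *Every schedule has an achievable guarantee such that, for all $i$ simultaneously, $f_i(0)\le2\ln M+2$ and*

$$f_i(E)\le(1+o(1))\sqrt{r_i\,E\ln E}\qquad\text{as }E\to\infty .$$

*In particular, $\nu_i\le r_i$.*

**Corollary 7.** *The following prices are exact for every expert $i$.*

1. *If $\mathcal H$ consists of all sets that omit at most $k$ experts, where $0\le k\le M-2$, then $\nu_i=k+1$.*
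2. *If $\mathcal H$ is the edge set of a graph, then $\nu_i$ is the degree of $i$.*
3. *Let $\mathbb F$ be a finite field and $d\ge2$. If the experts are the nonzero vectors of $\mathbb F^d$ and the awake sets are $\{j:\langle a,j\rangle\ne0\}$ for $a\ne0$, then $\nu_i=d$.*

*Proof.* By Theorems 6 and 10, it suffices to give a chain of the stated length and a matrix of at most that rank.

For (1), start from a set of size $M-k$ containing $i$ and add one expert at a time. As the $(A,j)$ entry take the rational number $\prod_{l\notin A}(j-l)$. Each row is a polynomial in $j$ of degree at most $k$, so the rank is at most $k+1$.

For (2), the edges at $i$ form a chain, and the matrix has one row for each of them.

For (3), use the entries $\langle a,j\rangle$. The vectors $a$ with $\langle a,i\rangle\ne0$ span $\mathbb F^d$, so they contain a basis. The corresponding sets form a chain, whose new experts are the vectors of the dual basis. □

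### 4.1 The potential

Fix $i$, and write $r=r_i$ and $n=|\mathcal H_i|$. For $u\in\mathbb R^{\mathcal H_i}$, let $u[j]=\sum_{A\in\mathcal H_i:\,j\in A}u_A$. One should think of $u_A$ as the profit made in rounds with awake set $A$, so that $u[j]$ is the profit on the rounds of expert $j$.

**Lemma 8.** *There is a function $G:\mathbb R^{\mathcal H_i}\to[0,\infty)$ such that:*

1. *$G$ is nondecreasing and convex in each coordinate separately;*
2. *if $G(u)>0$, then $u[j]\ge-n$ for every $j$;*
3. *$G(0)\ge1$, and $G(L\mathbf 1)\le(nL+1)^r$ for every positive integer $L$.*

*Proof.* Factor a matrix of minimum rank. This gives a field $\mathbb F$ and vectors $a_A,b_j\in\mathbb F^r$ such that $\langle a_A,b_j\rangle\ne0$ exactly when $j\in A$, and the $b_j$ span $\mathbb F^r$.

For a nonzero polynomial $\varphi\in\mathbb F[z_1,\dots,z_r]$, let $\deg_j\varphi$ be the degree of $\varphi(z+\tau b_j)$ in the formal variable $\tau$. This degree is nonnegative and additive under products. The degree of a sum is at most the larger of the two degrees. The nonzero linear form $\chi_A(z)=\langle a_A,z\rangle$ has $\deg_j\chi_A=1$ if $j\in A$, and $\deg_j\chi_A=0$ otherwise.

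For an integer vector $u$, define the vector space

$$V(u)=\{0\}\cup\{\varphi\ne0:\ \deg_j\varphi\le u[j]\text{ for all }j\},\qquad\text{and set}\quad G(u)=\dim V(u).$$

Choose a basis of $\mathbb F^r$ among the $b_j$. In the corresponding coordinates, these $r$ degrees are the degrees in the individual variables. Hence $G(u)$ is finite and $G(L\mathbf 1)\le(nL+1)^r$. The constants lie in $V(0)$, so $G(0)\ge1$. Clearly $G$ is nondecreasing, and $G(u)=0$ if some $u[j]<0$.

Convexity follows from the argument known in algebraic geometry as the base-point-free pencil trick [1]. Both $V(u)$ and $\chi_AV(u)$ are subspaces of $V(u+e_A)$, and both have dimension $G(u)$. If $\chi_A\varphi\in V(u)$, then $\varphi\in V(u-e_A)$ by additivity of the degrees. So the two subspaces intersect in dimension at most $G(u-e_A)$, and

$$G(u+e_A)\;\ge\;2G(u)-G(u-e_A).$$

Extend $G$ to real vectors by multilinear interpolation on each unit cube. Along a line parallel to an axis, the extension is an average of piecewise linear interpolants of nondecreasing convex sequences. This proves (1). If $G(u)>0$, then $G(\lceil u\rceil)>0$. Thus $\lceil u\rceil[j]\ge0$ for every $j$, which proves (2). □

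### 4.2 Betting with the potential

**Lemma 9.** *Let $\alpha>0$ and $L=\lceil n/\alpha\rceil$. When the announced sets lie in $\mathcal H_i$, there is an $(\alpha,\ r\ln(nL+1))$-strategy.*

*Proof.* Let $\gamma_A$ be the total gain so far in rounds with set $A$, and let $u_A=L(1-e^{-\gamma_A})$. We maintain the invariant

$$G(u)\ge\exp\Big(\sum_t(\ln x_t-g_t)\Big),\tag{4}$$

which holds initially because $G(0)\ge1$.

When $A$ is announced, let $\partial_AG(u)\ge0$ be the right derivative in coordinate $A$. Set

$$\kappa=Le^{-\gamma_A}\,\frac{\partial_AG(u)}{G(u)},\qquad q=\frac1{1+\kappa}.$$

The resulting gain satisfies $e^g=(\kappa+x)/(1+\kappa)$, and $u_A$ changes by $Le^{-\gamma_A}(1-e^{-g})$. By convexity in that coordinate, the new vector $u'$ satisfies

$$\frac{G(u')}{G(u)}\;\ge\;1+\kappa(1-e^{-g})\;=\;\frac{(1+\kappa)x}{\kappa+x}\;=\;xe^{-g}.$$

So (4) is preserved.

In particular $G(u)>0$, and hence $u[j]\ge-n$ for every $j$. Since $\gamma_A\ge u_A/L$, we get $\gamma[j]\ge-n/L\ge-\alpha$, which is the first part of (1). Every coordinate of $u$ is at most $L$, so $G(u)\le(nL+1)^r$. Together with (4), this gives the second part. □

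*Proof of Theorem 6.* Use Lemma 9 in Lemma 3, and let $f_i(E_i)$ be the right side of (2). This function is nondecreasing, does not depend on $T$, and has $f_i(0)\le2\ln M+2$.

As $s\to\infty$, we have $F_{i,s}=(1+o(1))\,r_i\ln(1/\eta_s)$ and $\eta_{s+1}/\eta_s\to1$. For large $E$ we can therefore choose $s$ with $\eta_s=(1+o(1))\sqrt{r_i\ln E/E}$. Then $F_{i,s}=(\frac12+o(1))\,r_i\ln E$. Each of the two summands with index $s$ in (2) equals $(\frac12+o(1))\sqrt{r_iE\ln E}$, and the theorem follows. □

## 5 Lower Bound for Every Schedule

The lower bound repeats the two-expert tradeoff of [5, 16] once for each set in a chain, much as [4] repeats it over intervals. Let $\Psi(z)$ be the probability that a standard Gaussian exceeds $z$.

**Theorem 10.** *Let $f$ be achievable on $\mathcal H$, and let $f_0=\max_jf_j(0)$. For every expert $i$ and all $E,z>0$,*

$$f_i(E)\;\ge\;z\sqrt{D_iE}-\frac{f_0D_i}{\Psi(z)} .$$

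*Consequently, $f_i(E)\ge(1-o(1))\sqrt{D_iE\ln E}$ and $\nu_i\ge D_i$.*

*Proof.* Write $D=D_i$. Take a chain $B_1,\dots,B_D$ in $\mathcal H_i$ with new experts $j_1,\dots,j_D$. We can choose $j_1\ne i$ because $|B_1|\ge2$. The later $j_k$ differ from $i$ because $i\in B_1$.

Let $N$ be large and set $\sigma=\sqrt{E/(DN)}\le1/2$. The instance has $D$ phases of $N$ rounds, and phase $k$ uses the awake set $B_k$. All hints equal $1/2$. All losses equal $1/2$, except that $\ell_{t,i}=1/2-\sigma\xi_t$ for signs $\xi_t\in\{-1,1\}$. Thus $E_i=E$, and every other expert has zero error.

Fix an algorithm that achieves $f$ for horizon $DN$, and suppose the signs before phase $k$ have been chosen. Summing over the rounds of phase $k$, define

$$Z=\sigma\sum_t\xi_t,\qquad Y=\sigma\sum_tp_{t,i}\,\xi_t .$$

The phase adds $Z-Y$ to $R_i$. Expert $j_k$ has never been awake before, so $R_{j_k}=-Y$ at the end of the phase. Its guarantee forces $Y+f_0\ge0$ for every choice of signs.

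Now draw the signs of this phase uniformly at random. Since $p_{t,i}$ is chosen before $\xi_t$, the nonnegative variable $Y+f_0$ has mean $f_0$. Let $\pi_N$ be the probability that $Z\ge z\sqrt{E/D}$. Some outcome in this event must have $Y+f_0\le f_0/\pi_N$, and we fix that outcome. The phase then adds at least $z\sqrt{E/D}-f_0/\pi_N$ to $R_i$.

Summing over the phases gives $f_i(E)\ge z\sqrt{DE}-f_0D/\pi_N$. By the central limit theorem, $\pi_N\to\Psi(z)$ as $N\to\infty$, which proves the first claim.

For the second, fix $\delta\in(0,1)$ and take $z=\sqrt{(1-\delta)\ln E}$. Then $1/\Psi(z)=E^{(1-\delta)/2+o(1)}=o(\sqrt E)$. Letting $E\to\infty$ and then $\delta\to0$ completes the proof. □

## 6 Conclusion

For sleeping experts with hints, the price of per-expert tuning is the length of the longest chain of awake sets, up to a factor $O(\log M)$. It equals that length whenever the schedule is the support of a matrix of the same rank.

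We have not determined the exact price of every schedule. We know of no schedule with $\nu_i>D_i$, and it would be interesting to decide whether equality always holds. It is also open whether the sharp constant can be reached efficiently, or without knowing the schedule.

## A Missing Proofs from Section 3

*Proof of Lemma 2.* Write $\mu=\langle p,m\rangle$ and $\delta=\langle p,\varepsilon\rangle$, so that $-\mu\le\delta\le1-\mu$.

For (1), we have

$$e^{-\eta\mu}(1-\eta+\eta\mu)\le X^\eta(p)\le e^{-\eta\mu}(1+\eta\mu)\le1.$$

The left side is nondecreasing in $\mu\in[0,1]$, so it is at least $1-\eta\ge1/2$.

For (2), let $h(\eta)=-\ln(1-\eta\delta)$, so that $\Lambda^\eta(p)=\mu+h(\eta)/\eta$. The function $h$ is convex, with $h(0)=0$ and $h'(0)=\delta$. Hence $h(\eta)/\eta$ is nondecreasing and at least $\delta$. Since $|\delta|\le1$, the power series of the logarithm gives $h(\eta)\le\eta\delta+\eta^2\delta^2/(2(1-\eta))$.

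For (3), let

$$W=\sum_k\omega_ke^{-\eta\langle p^k,m\rangle},\qquad\pi_k=\frac{\omega_ke^{-\eta\langle p^k,m\rangle}}W,\qquad p=\sum_k\pi_kp^k .$$

Then $\sum_k\omega_kX^\eta(p^k)=W(1-\eta\langle p,\varepsilon\rangle)$. By Jensen's inequality, $1/W=\sum_k\pi_ke^{\eta\langle p^k,m\rangle}\ge e^{\eta\langle p,m\rangle}$. Combining the two proves the claim. □
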